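# Worst-Case Limits of Lookahead in Bayesian Dynamic Pricing with Two-Sided Censoring

Claude

*Autonomous unpublished manuscript*

---

Chen (2014) proposed value function bounds and one-step heuristics for selling $q$ units to $T$ customers whose willingness to pay (WTP) is learned from purchase decisions. We study how much these methods can guarantee. Let $N(T,q)=\sum_{j=1}^q\binom Tj$. With either of Chen's continuation rules, the worst-case ratio of the $i$-step lower bound to the optimal revenue is $N(i,q)/N(T,q)$, up to a factor polylogarithmic in $N(T,q)$. For fixed $q$, $T\to\infty$ and $i/T\to\alpha$, it tends to exactly $\alpha^q$. The guarantee holds for general WTP families and priors. The matching examples use exponential WTP and a gamma prior whose shape $a$ is close to one. In these examples the one-step heuristics, even when re-solved every period, earn a fraction $O(T^{-1}\log^2T)$ of the optimum when $q=1$, and $O(T^42^{-T})$ when $q=T$. We also find the optimal prices asymptotically in closed form as $a\downarrow1$ with $T$ and $q$ fixed. In this limit the optimal initial price *increases* with inventory for $q\le T-1$, and each nontrivial upper bound in Chen's sequence exceeds the optimum by an unbounded factor.

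---

Key words: Dynamic pricing, two-sided censoring, Bayesian dynamic programming, rollout, worst-case analysis.

## 1. Introduction

Suppose that a gallery holds a few prints by an artist who has never sold before. The owner does not know even the order of magnitude of what visitors will pay. She can find out by asking very different prices, but every accepted price costs her a print, and every refused price costs her a visitor. How far ahead must she plan?

Chen (2014) formulated this problem as a Bayesian dynamic program with two-sided censored observations. Because the state grows with the horizon, Chen developed approximations. The upper bounds give the seller better information after $i$ refusals. The lower bounds optimize the first $i$ periods and then follow a simple rule, and the case $i=1$ yields the one-step myopic and one-step dynamic heuristics. The latter was near optimal in all reported experiments and was recommended for scarce inventory. The main experiments use exponential WTP with a gamma prior of shape $a\in\{2,3,4,5\}$.

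In this paper we ask whether these findings can be turned into guarantees. The answer is governed by $N(T,q)$, the number of nodes in the seller's decision tree. We make four contributions.

First, we solve the exponential–gamma model asymptotically as $a\downarrow1$, for every fixed horizon and inventory. The optimal seller runs a search, and every node of the tree earns asymptotically the same expected revenue. For $q\le T-1$, more inventory leads to a higher initial price, which reverses the pattern in Chen's experiments.

Second, in the same limit, each upper bound with $i\le T-2$ exceeds the optimum by an unbounded factor. The remaining upper bounds are the original problem.

Third, we determine the worst case of the lower bounds for all $T$, $q$ and $i$, up to a factor polylogarithmic in $N(T,q)$. The share of revenue that can be guaranteed is the share of the tree that is optimized. To this accuracy, the exponential–gamma model is as hard as an arbitrary WTP family with an arbitrary prior.

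Fourth, we show that re-solving in every period does not repair the loss. The same worst-case rate holds for the myopic rule at every inventory level, and for the dynamic rule when $q=1$ or $q=T$. In the remaining cases our estimate is weaker by a factor of at most $T$. For every fixed $q$, the relative error of both one-step heuristics tends to 100% along our examples, even if all prices after the first are chosen optimally.

Our examples have $a$ close to one, so the predictive WTP distribution is heavy-tailed. They do not contradict Chen's computations. They show that those findings cannot hold uniformly over the model in which they were obtained.

### 1.1 Literature Review

The closest work is Chen (2014), from which we take the model, the bounds, the heuristics and the scaling property. Wu (2019) develops further pricing heuristics, which we do not analyze. With a known demand distribution, the optimal price decreases with inventory (Gallego and van Ryzin 1994). When only the arrival rate is unknown, Farias and Van Roy (2010) give a simple policy with a constant-factor guarantee, in a discounted model with exponential reservation prices and a gamma prior. Our results rule out such a guarantee for Chen's one-step heuristics, where the gamma prior is placed on the WTP parameter.

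Harrison et al. (2012) show that myopic Bayesian pricing can settle at an uninformative price. In our examples every positive price is informative, and the loss arises because the search is too slow. Chhabra et al. (2018) prove that myopic pricing is optimal in a partially censored linear model with a Pareto prior, and compare it numerically with lookahead policies. Babaioff et al. (2011, 2012) study limited supply without a prior, against a benchmark that knows the distribution. Penumatsa and Udwani (2026) obtain tight ratios for greedy sequential pricing with correlated buyers and an unknown horizon. We are not aware of earlier worst-case ratios for Chen's bounds or heuristics.

Several of our tools are classical. The one-step heuristics are rollout algorithms, and we use their standard improvement property (Bertsekas et al. 1997; see Bertazzi 2012 for worst-case ratios in other problems). The numbers $N(T,q)$ solve the egg-dropping puzzle (Boardman 2004). Nearly equal-revenue distributions and geometric price ladders are familiar in posted pricing (e.g., Babaioff et al. 2011). We also use the fact that monotone homogeneous maps are nonexpansive on a logarithmic scale (Crandall and Tartar 1980).

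We set up the problem in §2 and give the main results in §3. We examine Chen's error measure in §4 and conclude in §5. The Appendix contains the proofs.

## 2. Problem Formulation

A seller has $T\ge2$ periods and $q$ units, with $1\le q\le T$. One customer arrives in each period. Given an unknown parameter $\theta$ with prior $\pi$, the customers' WTPs are i.i.d. A customer buys if her WTP is at least the posted price, and the seller observes only this decision. Unsold units are worthless.

Let $V_t$ be the optimal expected revenue with $t$ periods, $q$ units and prior $\pi$. We write $V_t(q)$ when $q$ varies, and $p_T^*(q)$ for an optimal initial price. An *instance* is a WTP family and a prior with $0<V_1<\infty$. Like Chen, we take the maxima that define policies to be attained. Ties may be broken arbitrarily.

A *node* is a history of fewer than $T$ decisions that contains fewer than $q$ sales. Its *depth* is its length. Number the customers $1,\dots,T$ in order of arrival, and identify a node with the set consisting of its past buyers and its current customer. This is a bijection onto the nonempty subsets of $\{1,\dots,T\}$ of size at most $q$. The number of nodes is therefore

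$$N=N(T,q)=\sum_{j=1}^q\binom Tj,\qquad\text{and}\qquad \max\{T,2^q-1\}\le N\le T^q.$$

A policy assigns a price $p_v\ge0$ to each node $v$. Its revenue is $\sum_v r_v$, where $r_v$ is $p_v$ times the probability of reaching $v$ and selling there.

Let $\varphi(p)$ be the posterior predictive probability of a sale at price $p$. With $t$ periods and $q'$ units left, Chen's two *base rules* maximize $(p-c)\varphi(p)$. The *myopic rule* uses $c=0$. The *dynamic rule* uses $c=W_{t-1}(q')-W_{t-1}(q'-1)$, where

$$W_t(j)=\max_{p\ge0}\Big\{\varphi(p)\big[p+W_{t-1}(j-1)\big]+\big[1-\varphi(p)\big]W_{t-1}(j)\Big\},\tag{1}$$

with $W_0(\cdot)=W_t(0)=0$. The function $\varphi$ is held fixed in (1), and the rule is recomputed from the new posterior in each period.

For $1\le i\le T$, an *$i$-step plan* chooses the prices at all nodes of depth less than $i$ and uses the base rule elsewhere. We call the chosen prices *planned*. The best revenue of such a plan is Chen's lower bound $V_T^{l_i}$. The *re-solving policy* computes a best $i$-step plan in every period and posts its first price. We denote its revenue by $H_T^i$. For $i=1$, its prices are Chen's one-step myopic or one-step dynamic heuristic, according to the base rule.

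In the *exponential–gamma model*, WTP has density $\theta e^{-\theta x}$ and the prior density is proportional to $\theta^{a-1}e^{-S\theta}$. Prices and revenues are proportional to $S$, so we set $S=1$. We write

$$a=1+\epsilon,\qquad 0<\epsilon\le 1/2.$$

The state at a node is $(s,\mathbf y)$, where $s$ is one plus the sum of the prices accepted so far and $\mathbf y$ lists the refused prices. Nodes that follow a refusal at price zero are never reached, and we ignore them. Define

$$\psi(z,\mathbf y)=\frac1{\Gamma(a)}\int_0^\infty\theta^{a-1}e^{-z\theta}\prod_j(1-e^{-y_j\theta})\,d\theta .$$

This function is homogeneous of degree $-a$, and $\psi(z,\mathbf y)\le\psi(z,\emptyset)=z^{-a}$. We have

$$r_v=p_v\,\psi(s_v+p_v,\mathbf y_v)\le1,\qquad \varphi(p)=\frac{\psi(s+p,\mathbf y)}{\psi(s,\mathbf y)}.\tag{2}$$

The *distance* between positive vectors $u$ and $u'$ will always mean $\max_j|\log(u_j/u_j')|$. A positive function is *$\Lambda$-stable* if it is $\Lambda$-Lipschitz when both its arguments and its values are measured in this distance. The letter $C$ denotes absolute positive constants.

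**Lemma 1.** *Let $\mathbf y$ have at most $T-1$ coordinates, and let $h=-\partial_z\log\psi$.*

*(a) We have $zh=a+\kappa$, where $0\le\kappa\le T-1$ and $\kappa$ is nondecreasing in $z$. The function $\psi$ is $2T$-stable.*

*(b) The function $h$ is nonincreasing in $z$ and in each $y_j$. It does not decrease when a coordinate is appended to $\mathbf y$.*

*(c) For $Y>0$, we have $1-\big(\tfrac z{z+Y}\big)^a\le\psi(z,[\mathbf y,Y])/\psi(z,\mathbf y)\le1$.*

## 3. Dynamic Program Analysis

We begin with the optimal policy. Number the nodes $1,\dots,N$ so that each node comes after all nodes of its refusal subtree and before all nodes of its sale subtree. The root then has number

$$\nu(q)=1+N(T-1,q)=\sum_{j=0}^q\binom{T-1}j .$$

**Theorem 1.** *In the exponential–gamma model, fix $T$ and $q$ and let $\epsilon\downarrow0$. Then*

$$V_T=N-\epsilon\sum_{j=1}^Nj\Big(1+\log\frac1{j\epsilon}\Big)+O\Big(\epsilon^2\log^2\frac1\epsilon\Big).$$

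*Under every optimal policy, the price at node $k$ is*

$$x_k=(1+o(1))\,\frac{(N-k)!}{N!}\,\epsilon^{-k}.$$

Thus the optimal policy is a search tree on $N$ widely separated prices. High prices are rarely paid, but when $a$ is near one their size compensates for their rarity. Additional inventory enlarges the refusal subtree, and the initial price must rise to leave room for it.

**Corollary 1.** *In the exponential–gamma model, fix $T$ and let $\epsilon\downarrow0$.*

*(a) For $2\le q\le T-1$, we have $p_T^*(q)/p_T^*(q-1)\to\infty$.*

*(b) We have $V_T(q)-V_T(q-1)\to\binom Tq$. Hence $V_T$ is not concave in $q$ when $T\ge4$ and $\epsilon$ is small.*

*(c) The ratio of $p_T^*(T)$ to the myopic price $1/\epsilon$ tends to infinity.*

When $q=T$, the myopic price is also Chen's exact-observation heuristic. Part (c) therefore extends Chen's two-period "price high" result to every fixed horizon, provided that $a$ is close enough to one.

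### 3.1 Value Function Upper Bounds

Chen's upper bound $V_T^{u_i}$ is the optimal revenue when, after the first $i$ refusals, each further customer who refuses reveals her WTP. Information from the last customer is useless, so $V_T^{u_i}=V_T$ for $i\ge T-1$. No earlier member of the sequence has a finite guarantee.

**Proposition 1.** *In the exponential–gamma model, $V_T^{u_i}/V_T\ge1/(4\epsilon N)$ for $0\le i\le T-2$.*

The same inequality holds for the exact-observation bound, which is at least $V_T^{u_0}$.

### 3.2 Value Function Lower Bounds

Let $\beta=N(i,q)/N(T,q)$ be the share of nodes whose prices are planned. We first give a guarantee that does not depend on the WTP family or the prior.

**Theorem 2.** *In every instance, for either base rule and $1\le i\le T$,*

$$H_T^i\ \ge\ V_T^{l_i}\ \ge\ V_i\ \ge\ \max\left\{\frac\beta{4q^3},\ \frac{\binom iq}{\binom Tq},\ \frac1N\right\}V_T .$$

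This guarantee gives no credit for revenue earned after the first $i$ periods. Nevertheless, it is nearly the best possible. The reason is that a policy earns little unless its prices grow rapidly along a run of sales. Put

$$\Phi=\log(1+N),\qquad K=2T/\epsilon .$$

**Lemma 2.** *Consider any policy in the exponential–gamma model. The refusal subtree of a node $v$ earns at most $\Phi\int_{s_v}^{s_v+p_v}z^{-a}dz$. Let $\bar s$ be $s_v$ plus the sum of the prices on the all-sales path starting at $v$. Then $v$ and its descendants together earn at most*

$$q+\Phi\min\{\log(\bar s/s_v),\,1/\epsilon\}.$$

The next lemma shows that the base rules raise prices slowly. It also gives the sensitivity estimates needed in §3.3. Set $\Lambda=1$ if the base rule is myopic or $q\in\{1,T\}$, and set $\Lambda=4T^2$ otherwise.

**Lemma 3.** *In the exponential–gamma model, fix a remaining time and inventory that occur in the tree. On states with at most $T-1$ refusals, the base price $P(s,\mathbf y)$ is unique and homogeneous of degree one. Moreover:*

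*(a) $P\ge s/T$ and $s+P\le Ks$;*

*(b) $P$ is $\Lambda$-stable;*

*(c) if $Y\ge2Ks$, the distance between $P(s,[\mathbf y,Y])$ and $P(s,\mathbf y)$ is at most $K^4s/Y$.*

Let $\mathcal E(T,q)$ denote the exponential–gamma instance with $a=1+N^{-2}$. It depends on neither $i$ nor the base rule.

**Theorem 3.** *In $\mathcal E(T,q)$, we have $V_T\ge N/C$, and $V_T/N\to1$ as $N\to\infty$. For either base rule,*

$$V_T^{l_i}\le N(i,q)+Cq\,\big[1+N(i,q-1)\big]\log^2N.\tag{3}$$

*Consequently, with the infimum taken either over all instances or over exponential–gamma instances only,*

$$\frac\beta{4q^3}\ \le\ \inf\frac{V_T^{l_i}}{V_T}\ \le\ Cq\,\beta\log^2N .$$

*If $q$ is fixed, $T\to\infty$ and $i/T\to\alpha\in[0,1]$, this infimum tends to $\alpha^q$.*

Since $q\le\log_2(N+1)$, the two sides differ by a factor polylogarithmic in $N$. As an illustration of the last statement, take three units and a long horizon. Optimizing the entire first half of the horizon then guarantees, in the limit, exactly one eighth of the optimal revenue.

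### 3.3 Heuristic Solutions

Theorem 3 does not settle the performance of the re-solving policy, which is free to choose a very high price in every period. We show that it does not do so. A plan with a very high first price contains a wide gap between its price levels, and closing such gaps improves the plan. Put

$$n=N(i,q),\qquad B=\Lambda^TK^{3q+10}.$$

**Lemma 4.** *In the exponential–gamma model, suppose that $n\epsilon\log B\le1$. Consider a node with no past refusals and state $(s,\emptyset)$. Any $i$-step plan starting there whose first price exceeds $eB^ns$ can be improved by more than $\epsilon s/10$ in conditional expected revenue.*

The results that use this lemma therefore also apply to plans that are optimal only to within $\epsilon s/10$.

**Theorem 4.** *In the exponential–gamma model, $H_T^i\le q+2qn\Phi\log B$. In particular, in $\mathcal E(T,q)$,*

$$\frac{H_T^i}{V_T}\le\begin{cases}Cq^2\beta\log^2N&\text{for the myopic rule, and for the dynamic rule if }q\in\{1,T\},\\[2pt] CqT\beta\log^2N&\text{for the dynamic rule if }1<q<T.\end{cases}$$

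For $q=T$, the bound is $O(T^42^{i-T})$. Thus a re-solving policy with either base rule can guarantee a constant fraction of the optimum only if it looks ahead $T-O(\log T)$ periods.

## 4. Relative Error of the One-Step Heuristics

Let $G_T(p)$ be the revenue from posting $p$ first and pricing optimally afterwards. Chen evaluates a heuristic price $p^h$ by the *relative error* $1-G_T(p^h)/V_T$. This measure charges the heuristic for its first decision only. With scarce inventory, that decision alone can lose almost everything.

**Proposition 2.** *Let $p^h$ be the initial price of either one-step heuristic.*

*(a) For every fixed $q$, its relative error in $\mathcal E(T,q)$ tends to one as $T\to\infty$.*

*(b) Its relative error in $\mathcal E(T,T)$ tends to $1/2$. When $q=T$, no price in any instance has relative error above $T/(2T-1)$.*

In these examples, the heuristic's first price is therefore asymptotically as bad as any price can be. Table 1 collects the results for $i=1$.

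Table 1: Worst-case behavior of the re-solved one-step heuristics as $T\to\infty$

| Inventory | Guaranteed $H_T^1/V_T$ | $H_T^1/V_T$ in $\mathcal E(T,q)$ | Limiting relative error |
|---|---|---|---|
| $q=1$ | $1/T$ | $O(T^{-1}\log^2T)$ | 100% |
| Fixed $q\ge2$, myopic rule | $T^{-q}$ | $O(T^{-q}\log^2T)$ | 100% |
| Fixed $q\ge2$, dynamic rule | $T^{-q}$ | $O(T^{1-q}\log^2T)$ | 100% |
| $q=T$ | $2^{-T}$ | $O(T^42^{-T})$ | 50% |

With a single unit, the shape parameter need not be nearly as close to one as it is in $\mathcal E(T,1)$.

**Proposition 3.** *In the exponential–gamma model with $q=1$ and $T^{-1/2}\le a-1\le1/2$, either one-step heuristic satisfies*

$$\frac{H_T^1}{V_T}\le\frac{G_T(p^h)}{V_T}\le C(a-1)\log T .$$

For example, the relative error already tends to 100% when $a=1+1/\log^2T$. The better policy used in the proof is a fixed geometric markdown schedule.

## 5. Concluding Remarks

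Chen's lower bounds guarantee roughly the share of the decision tree that they optimize. Restricting attention to exponential WTP and gamma priors improves this by at most a factor polylogarithmic in the size of the tree. A substantially better guarantee needs either a further restriction on the prior, such as keeping $a$ away from one, or a different base rule.

We have not determined the exact polylogarithmic factors. For the re-solved dynamic rule with $1<q<T$, a further factor of at most $T$ remains between Theorems 2 and 4. It comes from the stability constant in Lemma 3(b). Whether the "price high" result holds for all horizons and all $a>1$ is also left open.

## Appendix

**Proof (Lemma 1)** Let $E_z$ denote expectation under the density proportional to the integrand of $\psi$. Let $g(u)=u/(e^u-1)$, which is decreasing with values in $(0,1)$. Differentiation gives

$$h=E_z\theta,\qquad y_j\,\partial_{y_j}\log\psi=E_z\,g(y_j\theta).$$

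By Euler's identity, $zh=a+\kappa$ with $\kappa=\sum_jE_z\,g(y_j\theta)\in[0,T-1]$. The absolute logarithmic partial derivatives of $\psi$ sum to $a+2\kappa\le2T$, which gives stability.

Raising $z$ multiplies the density by a decreasing function of $\theta$. So does raising $y_j$ to $y_j'$, because the multiplier has logarithmic derivative $[g(y_j'\theta)-g(y_j\theta)]/\theta<0$. Both changes make $\theta$ stochastically smaller. Appending a coordinate multiplies the density by an increasing function and makes $\theta$ stochastically larger. This proves (b) and the monotonicity of $\kappa$ in $z$.

Finally, $\psi(z,[\mathbf y,Y])=\psi(z,\mathbf y)-\psi(z+Y,\mathbf y)$. Since $h\ge a/z$, we have $\psi(z+Y,\mathbf y)/\psi(z,\mathbf y)\le(z/(z+Y))^a$. This proves (c). $\square$

**Proof (Theorem 1)** Because $r_v\le p_v(1+p_v)^{-a}$, total revenue extends continuously to the compact set $[0,\infty]^N$, where it has a maximizer. We will see that for small $\epsilon$ all prices of a maximizer are positive and finite.

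Write $L=\log(1/\epsilon)$, $x_0=1$, $\rho_k=x_{k-1}/x_k$ and $z_k=s_k+x_k$. Then

$$r_k=\frac{x_k}{z_k}\cdot z_k^{-\epsilon}\cdot Q_k,\qquad Q_k=z_k^a\,\psi(z_k,\mathbf y_k),\tag{4}$$

and each of the three factors is at most one. Repeated use of Lemma 1(c) gives the first inequality below, and deleting all but one refusal gives the second:

$$1-\sum_{y\in\mathbf y_k}\Big(\frac{z_k}{z_k+y}\Big)^a\le Q_k\le1-\max_{y\in\mathbf y_k}\Big(\frac{z_k}{z_k+y}\Big)^a.\tag{5}$$

An empty maximum is read as zero.

The summands of $s_k$ have indices below $k$, and the entries of $\mathbf y_k$ have indices above $k$. Of two consecutively numbered nodes, one is an ancestor of the other. Hence each $k$ is of exactly one of two types:

- *Type A:* $x_{k-1}$ is a summand of $s_k$. This includes $k=1$.
- *Type B:* $x_k$ is an entry of $\mathbf y_{k-1}$.

Call a family of policies *regular* if $\rho_k=O(\epsilon L)$ and $|\log x_k|=O(L)$ for all $k$. For such a family, $x_j/x_k=O(\epsilon^2L^2)$ whenever $j\le k-2$, and $\rho_k^a=\rho_k+O(\epsilon^2L^2)$. Up to errors $O(\epsilon^2L^2)$, the three factors in (4) are therefore

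$$1-\rho_k\mathbf 1\{k\text{ has type A}\},\qquad1-\epsilon\log x_k,\qquad1-\rho_{k+1}\mathbf 1\{k+1\text{ has type B}\},$$

where the last equals one for $k=N$. When we sum over nodes, each $\rho_k$ appears exactly once.

Put $w_k=(N-k+1)\epsilon$ and $\chi(u)=u-1-\log u\ge0$. Since $\epsilon\sum_k\log x_k=\sum_kw_k\log(1/\rho_k)$, we obtain

$$\sum_kr_k=N-\sum_kw_k\Big(1+\log\frac1{w_k}\Big)-\sum_kw_k\,\chi\Big(\frac{\rho_k}{w_k}\Big)+O(\epsilon^2L^2).\tag{6}$$

The policy with $\rho_k=w_k$ is regular and earns $N-O(\epsilon L)$. So at a maximizer every $r_k$ is $1-O(\epsilon L)$. Its prices are thus positive and finite, and every factor in (4) is $1-O(\epsilon L)$.

For $k$ of type A, the first factor gives $\rho_k=O(\epsilon L)$. For $k$ of type B, (5) gives $(\rho_k/(1+\rho_k))^a\le1-Q_{k-1}$, so $\rho_k=O((\epsilon L)^{1/a})=O(\epsilon L)$. In particular $x_k\ge1$ for small $\epsilon$, and the second factor gives $\log x_k=O(L)$. Optimal policies are therefore regular.

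Now apply (6) to an optimal policy and to the policy with $\rho_k=w_k$. The comparison gives the expansion of $V_T$. It also gives $\chi(\rho_k/w_k)=O(\epsilon L^2)\to0$ for the optimal policy. Hence $\rho_k/w_k\to1$, and $x_k=\prod_{j\le k}\rho_j^{-1}$ has the stated form. $\square$

**Proof (Corollary 1)** By Theorem 1, $p_T^*(q)$ is of exact order $\epsilon^{-\nu(q)}$. Parts (a) and (c) follow from $\nu(q)-\nu(q-1)=\binom{T-1}q$ and $\nu(T)=2^{T-1}\ge2$. Part (b) follows from $V_T(q)\to N(T,q)$, together with $\binom T2>\binom T1$ for $T\ge4$. $\square$

**Proof (Proposition 1)** Post a price $M$ to the first $i+1$ customers. If all of them refuse, the last one reveals her WTP $X$. Post $X$ to the next customer, whose WTP we call $X'$. Letting $M\to\infty$ and using monotone convergence,

$$V_T^{u_i}\ge E\big[X\mathbf 1\{X'\ge X\}\big]=E\Big[\frac1{4\theta}\Big]=\frac1{4\epsilon}.$$

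By (2), $V_T\le N$. $\square$

**Proof (Theorem 2)** Let $J_t^i$ be the value of a best $i$-step plan with $t$ periods left, as a function of the state. The base price is a feasible planned price, so $J_t^i\ge J_t^{i-1}$. The re-solving price maximizes current revenue plus the expectation of $J_{t-1}^{i-1}$, and this maximum is $J_t^i$. By induction on $t$, the policy's actual continuation value is at least $J_{t-1}^i\ge J_{t-1}^{i-1}$. Hence $H_T^i\ge V_T^{l_i}$.

Revenues are nonnegative, so $V_T^{l_i}\ge V_i\ge V_1$. Every $r_v$ is at most $V_1$, so $V_1\ge V_T/N$.

For the other two bounds, fix an optimal $T$-period policy. Given disjoint sets $I,D\subseteq\{1,\dots,T\}$ with $|I|=i$, define an $i$-period policy by walking through its tree:

- At a position in $I$, offer the current price to a real customer and follow her decision.
- At a position in $D$, move as if a sale had occurred.
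- At any other position, move as if a refusal had occurred.

Stop upon leaving the tree. This policy sells at most $q$ units.

Call a node, viewed as a set $A$, *kept* if $\max A\in I$ and $A\setminus I=D$. Given $\theta$, the probability of reaching a kept node is the original product of probabilities with some factors deleted. A kept node therefore earns at least its original $r_v$. We choose $I$ uniformly at random and consider three choices of $D$.

First let $D=\emptyset$. A node of size $j$ is kept with probability $\binom ij/\binom Tj$, which is nonincreasing in $j$. Thus $V_i\ge V_T\binom iq/\binom Tq$.

Next suppose $q>T/2$, and let $D$ be a uniform subset of the complement of $I$. Each node is kept with probability $(i/T)2^{i-T}$. Here $N\ge2^{T-1}$ and $N(i,q)\le2^i$, so this probability is at least $\beta/(2T)\ge\beta/(4q)$.

Finally suppose $q\le T/2$. Let $U_j$ be the optimal policy's revenue from nodes of size $j$, and put $m=\min\{j,\lceil i/2\rceil\}$. Then $0\le j-m\le T-i$. Let $D$ be a uniform subset of size $j-m$ of the complement of $I$. A node of size $j$ is kept with probability

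$$\frac{\binom im\binom{T-i}{j-m}}{\binom Tj}\cdot\frac mj\cdot\frac1{\binom{T-i}{j-m}}=\frac{m\binom im}{j\binom Tj}\ge\frac{N(i,j)}{j^2N(T,j)}\ge\frac\beta{q^2}.$$

The first inequality holds because $\binom im$ is the largest term of $N(i,j)$. The second holds because $N(i,j)/N(T,j)$ is a running weighted average of a nonincreasing sequence. Thus $V_i\ge\beta U_j/q^2$ for each $j$. Summing over $j$ gives $V_i\ge\beta V_T/q^3$. $\square$

**Proof (Lemma 2)** If $\theta$ is known, the optimal revenue with $t$ periods and $j$ units is $\Phi_t(j)/\theta$, where $\Phi_0(\cdot)=\Phi_t(0)=0$ and

$$\Phi_t(j)=\Phi_{t-1}(j)+e^{-1-\Delta},\qquad\Delta=\Phi_{t-1}(j)-\Phi_{t-1}(j-1)\ge0 .$$

Since $e^{u/e}\le1+u$ on $[0,1]$, we get $e^{\Phi_t(j)}\le e^{\Phi_{t-1}(j)}+e^{\Phi_{t-1}(j-1)}$. Pascal's identity then gives $e^{\Phi_t(j)}\le1+N(t,j)$. Given $\theta$, any continuation therefore earns at most $\Phi/\theta$.

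Dropping the factors of earlier refusals, the refusal subtree of $v$ earns at most

$$\frac\Phi{\Gamma(a)}\int_0^\infty\theta^{a-2}\big(e^{-s_v\theta}-e^{-(s_v+p_v)\theta}\big)d\theta=\Phi\int_{s_v}^{s_v+p_v}z^{-a}dz .$$

Along the all-sales path from $v$, these bounds add up to $\Phi\int_{s_v}^{\bar s}z^{-a}dz$. As $s_v\ge1$, this integral is at most $\min\{\log(\bar s/s_v),1/\epsilon\}$. The path itself has at most $q$ nodes, each earning at most one. $\square$

**Proof (Lemma 3)** For $b>0$, consider maximizing $p\,\psi(b+p,\mathbf y)$. The derivative has the sign of $1-ph(b+p,\mathbf y)$. By Lemma 1(a),

$$ph(b+p,\mathbf y)=\frac p{b+p}\big[a+\kappa(b+p,\mathbf y)\big]\tag{7}$$

increases strictly from zero to a limit above one. So there is a unique maximizer $\mu(b,\mathbf y)$. It satisfies $\mu=b/(\epsilon+\kappa)$, and hence $b/T\le\mu\le b/\epsilon$. It is homogeneous of degree one. By Lemma 1(b), it is nondecreasing in $(b,\mathbf y)$ and does not increase when a coordinate is appended.

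The base price is

$$P=c+\mu(s+c,\mathbf y).\tag{8}$$

By induction in (1), each $W_t(j)$ is homogeneous of degree one. Hence so are $c$ and $P$.

(a) Since $h\ge a/z$, we have $p\varphi(p)\le ps/(s+p)\le s$. Therefore $W_t(j)\le ts$ and $0\le c\le(T-1)s$. By (8), $P\ge s/T$ and $s+P\le Ts(1+1/\epsilon)\le Ks$.

(b) A nondecreasing positive function that is homogeneous of degree one is $1$-stable, because the inequalities $e^{-d}u\le u'\le e^du$ pass to its values. This applies to $\mu$.

It also applies to $W_t(j)$ for $t,j\ge1$. Indeed, $\varphi(p)=\exp(-\int_0^ph(s+u,\mathbf y)du)$ is nondecreasing in $(s,\mathbf y)$. A maximizer in (1) has $p+W_{t-1}(j-1)\ge W_{t-1}(j)$. At that price, raising first $\varphi$ and then $W_{t-1}$ raises the maximand. Monotonicity follows by induction.

For the myopic rule, $c=0$. If $q=T$, the remaining inventory always covers the remaining time, so again $c=0$. If $q=1$, then $c=W_{t-1}(1)$. In these cases (8) is nondecreasing in the state, so $P$ is $1$-stable.

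In general, move the state at unit speed along a segment in logarithmic coordinates. Almost everywhere, $|\dot c|\le2(T-1)s$. So $b=s+c$ satisfies $|\dot b|\le2Tb$, and thus $|\dot\mu|\le2T\mu$. It follows that $|\dot P|\le2Ts+2T\mu\le4T^2P$.

(c) Put $\delta=Ks/Y\le1/2$, and use a tilde for quantities with $Y$ appended. By Lemma 1(b,c),

$$(1-\delta)\varphi(p)\le\tilde\varphi(p)\le\varphi(p)\qquad\text{whenever }s+p\le Ks.$$

By (a), all maximizers in both versions of (1) lie in this range. Replacing $\varphi$ by $\tilde\varphi$ changes a maximand there by at most $\delta\varphi(p)|p-c|\le\delta Ts$, where $c$ is the marginal value at that stage. Induction gives $|\tilde W_t(j)-W_t(j)|\le tT\delta s$. Thus $|\tilde c-c|\le2T^2\delta s$.

As a function of $c$, the logarithm of (8) has Lipschitz constant at most $T/s+1/s\le2T/s$. Changing $c$ to $\tilde c$ therefore contributes at most $4T^3\delta$ to the distance.

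It remains to compare $\mu=\mu(b,\mathbf y)$ with $\tilde\mu=\mu(b,[\mathbf y,Y])\le\mu$, where $b=s+\tilde c$. At $z=b+\tilde\mu\le Ks$, Lemma 1(c) and the formula $h=E_z\theta$ give $\tilde h\le h/(1-\delta)$. Using (7) and the monotonicity of $\kappa$,

$$1-\delta\le\tilde\mu\,h(b+\tilde\mu,\mathbf y)\le\frac{\tilde\mu}{b+\tilde\mu}\cdot\frac{b+\mu}\mu .$$

Rearranging,

$$\frac\mu{\tilde\mu}\le1+\frac\delta{1-\delta}\Big(1+\frac\mu b\Big)\le1+\frac{4\delta}\epsilon .$$

The total distance is at most $(4T^3+4/\epsilon)\delta\le K^3\delta$, because $K\ge4T$ and $K\ge4/\epsilon$. $\square$

**Proof (Theorem 3)** Post $x_k=\lambda^k$ at node $k$, where $\lambda=N+2\ge4$. Then $z_k\le\lambda^{k+1}/(\lambda-1)$. By (4) and (5), every node earns at least

$$\Big(1-\frac1\lambda\Big)\,\lambda^{-\epsilon(N+1)}\Big(1-\frac\lambda{(\lambda-1)^2}\Big).$$

For $\epsilon=N^{-2}$, this is bounded below by a positive absolute constant and tends to one as $N\to\infty$. Together with $V_T\le N$, this proves the claims about $V_T$.

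In any $i$-step plan, the planned nodes earn at most $N(i,q)$. There are at most $1+N(i,q-1)$ nodes of depth $i$. For each such node $v$, Lemma 3(a) gives $\bar s\le K^qs_v$. By Lemma 2, $v$ and its descendants earn at most $q+q\Phi\log K$. Since $K\le2N^3$, we obtain (3).

The bounds on the infimum follow from (3), Theorem 2 and $1+N(i,q-1)\le2N(i,q)$. For fixed $q$, the last term of (3) is $O(T^{q-1}\log^2T)=o(N)$. Both $\beta$ and $\binom iq/\binom Tq$ tend to $\alpha^q$, which gives the limit. $\square$

**Proof (Lemma 4)** By scaling, take $s=1$. The remaining tree has at most $N$ nodes, of which at most $n$ are planned.

*Step 1: closing one gap.* Suppose that $x\ge1$, $Y>Bx$, and no planned price lies in $(x,Y)$. Call a planned price *low* if it is at most $x$, and *high* otherwise. Multiply every high price by $\lambda=Bx/Y<1$ and recompute the base prices. Using primes for the new plan, we claim that every node satisfies

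$$r_v'\ge r_v-\eta,\qquad\eta=\Lambda^TK^{q+7}/B=K^{-2q-3}.\tag{9}$$

We may assume $r_v>0$. Consider the planned prices on the path to $v$. If $v$ is itself planned, count $p_v$ as accepted. Let $\sigma$ be one plus the sum of the accepted planned prices. The initial one and the low prices contribute at most $2Tx$ to $\sigma$. There are three cases.

Case (1): a high price is accepted and a low price $y$ is refused. Then $z=s_v+p_v\ge Y$, and

$$r_v\le p_v\big[z^{-a}-(z+y)^{-a}\big]\le ax/z\le2/B\le\eta .$$

Since $r_v'\ge0$, (9) holds.

Case (2): a high price is accepted and no low price is refused. Compare the new path with the old path multiplied throughout by $\lambda$. Their planned refusals agree. Since $\lambda\sigma\ge Bx$,

$$\lambda\sigma\le\sigma'\le\lambda\sigma(1+2T/B).$$

Put $d=2T\Lambda^T/B$. If $v$ is planned, then $p_v'\ge\lambda p_v$, and the arguments of $\psi$ in (2) are within distance $d$.

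If $v$ is not planned, the two states at depth $i$ are within distance $2T/B$. By Lemma 3(b), each further step multiplies the distance by at most $\Lambda$. So the states and prices at $v$ are within distance $d$.

In either situation, homogeneity and Lemma 1(a) give

$$r_v'\ge e^{-(2T+1)d}\lambda^{-\epsilon}r_v\ge r_v-3Td\ge r_v-\eta .$$

Case (3): no high price is accepted. Then $\sigma'=\sigma\le Kx$. By Lemma 3(a), in both plans the base nodes on the path have $s\le K^qx$, and $s_v+p_v\le K^{q+1}x$. In both plans the high planned refusals are at least $Bx$.

Call a state *reduced* when these refusals have been deleted. By Lemma 3(c), reducing a state moves its base price by distance at most $\xi=TK^{q+4}/B$.

If $v$ is planned, its price and reduced state are the same in both plans. Otherwise the reduced states agree at depth $i$. If they are within distance $d_j$ at one base node, Lemma 3(b) shows that the two prices there, and hence the next reduced states, are within distance $\Lambda d_j+2\xi$. The prices and reduced states at $v$ are therefore within distance $d=2T\Lambda^T\xi$.

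Deleting refusals can only increase $\psi$. By Lemma 1(c), restoring them multiplies $\psi$ by at least $1-TK^{q+1}/B$. Hence

$$r_v'\ge\Big(1-\frac{TK^{q+1}}B\Big)e^{-3Td}\,r_v\ge r_v-\frac{TK^{q+1}+6T^3\Lambda^TK^{q+4}}B\ge r_v-\eta,$$

where we used $K\ge4T$. This proves (9).

*Step 2: closing all gaps.* Suppose the first price is $p>eB^n$. List the number one and the distinct planned prices above one in increasing order. Apply Step 1 to each consecutive pair whose ratio exceeds $B$. Each application makes that ratio equal to $B$ and leaves the other ratios unchanged. There are at most $n\le N$ applications, so the nodes other than the root lose at most $N^2\eta\le K^{-3}$ in total.

All consecutive ratios are now at most $B$, so the new first price satisfies $p'\le B^n$. At least one ratio below the first price was reduced to $B$, so $p'\ge B$. The root originally earned at most $p^{-\epsilon}\le e^{-\epsilon}B^{-n\epsilon}$. It now earns

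$$(p')^{-\epsilon}(1+1/p')^{-a}\ge B^{-n\epsilon}-2/B .$$

We have $B^{-n\epsilon}\ge e^{-1}$ by hypothesis, and $2/B\le K^{-3}\le\epsilon/256$. The net gain is therefore at least

$$e^{-1}(1-e^{-\epsilon})-2K^{-3}\ge\frac\epsilon{2e}-\frac\epsilon{128}>\frac\epsilon{10}.\qquad\square$$

**Proof (Theorem 4)** If $n\epsilon\log B>1$, Lemma 2 gives $H_T^i\le q+\Phi/\epsilon\le q+n\Phi\log B$.

Otherwise Lemma 4 applies at every node of the all-sales path of the re-solving policy. Then $\bar s\le(1+eB^n)^q\le B^{2nq}$ at the root, and Lemma 2 gives $H_T^i\le q+2qn\Phi\log B$.

In $\mathcal E(T,q)$ we have $V_T\ge N/C$, $\Phi\le C\log N$, and $\log B\le T\log\Lambda+Cq\log N$. If $\Lambda=1$, this gives the first bound on the ratio. If $\Lambda=4T^2$, then $\log B\le CT\log N$, which gives the second. $\square$

**Proof (Proposition 2)** Here $n=1$. By Lemma 2 and the two cases in the preceding proof, the refusal subtree of the root earns at most $2\Phi\log B$ under any continuation. The sale subtree has $N(T-1,q-1)$ nodes. So, for every $0<\epsilon\le1/2$,

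$$G_T(p^h)\le1+2\Phi\log B+N(T-1,q-1).\tag{10}$$

(a) In $\mathcal E(T,q)$, the right side of (10) is $O(\log^2T)$ for $q=1$. For fixed $q\ge2$, it is $O(T\log^2T+T^{q-1})$. In both cases it is $o(N)$, while $V_T\sim N$.

(b) In $\mathcal E(T,T)$, the right side of (10) is $2^{T-1}+O(T^3)$, while $V_T\sim2^T$. So the relative error is at least $1/2-o(1)$.

Now take any instance with $q=T$. The seller can ignore the first observation, so $G_T(p)\ge V_{T-1}$ for every $p$. Each subtree of the root earns no more than it would if run from the prior, so $V_T\le V_1+2V_{T-1}$. A constant price gives $V_{T-1}\ge(T-1)V_1$. Together these yield $G_T(p)/V_T\ge(T-1)/(2T-1)$, which completes the proof. $\square$

**Proof (Proposition 3)** The first inequality holds by the definition of $G_T$. Here $\Lambda=1$ and $K\le2T^{3/2}$, so (10) gives $G_T(p^h)\le C\log^2T$. It suffices to show that $V_T\ge\log T/(C\epsilon)$ for large $T$. Bounded values of $T$ are covered by enlarging $C$, because $\epsilon\ge T^{-1/2}$.

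Post the prices $e^{k/\sqrt T}$ for $k=T,T-1,\dots,1$ until the unit sells. Let $\ell=\frac14\log T$, and fix $\theta\in[e^{-1/(2\epsilon)},1]$. Since $1/\epsilon\le\sqrt T$, for large $T$ the interval $[\ell/(2\theta),\ell/\theta]$ lies within the range of the schedule and contains at least $\sqrt T/2$ of its prices. Each of these is accepted with probability at least $e^{-\ell}=T^{-1/4}$. So, with probability at least $1-\exp(-T^{1/4}/2)\ge1/2$, the unit sells for at least $\ell/(2\theta)$.

Since $\Gamma(a)\le1$, we conclude that

$$V_T\ge\frac\ell4\int_{e^{-1/(2\epsilon)}}^1\theta^{\epsilon-1}e^{-\theta}\,d\theta\ge\frac{\ell\,(1-e^{-1/2})}{4e\,\epsilon}.\qquad\square$$
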